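# Reading the depth of a neural net from rational approximation

Claude

*Autonomous unpublished manuscript*

## Introduction.

A neural net with one input $t$ computes functions $x_j^\ell(t)$ by the recursion

$$x_1^0=t,\qquad x_j^\ell=\sigma\Big(\sum_{k=1}^{D_{\ell-1}}\omega_{jk}^\ell x_k^{\ell-1}+\theta_j^\ell\Big),\qquad 1\le \ell\le L,\ \ 1\le j\le D_\ell, \tag{1}$$

where $\sigma(x)=\tanh(x/2)$. Its output $\Phi$ is a linear combination of the $x_j^L$.

Fefferman [F] reconstructed a generic net from the complex singularities of its output. In particular, he found the depth $L$ by counting how often one must pass to the set of accumulation points before the singular set becomes empty. This description is topological, and it requires analytic continuation. We ask whether it has a quantitative counterpart on the real line. *Can the depth be read from how hard the output is to approximate on an interval?*

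The geometric rate of polynomial approximation sees only the nearest singularity. Rational approximation sees much more. Let $\rho_n$ be the uniform distance, on an interval $I$, from $\Phi$ to the rational functions of degree at most $n$. Write $\log_k$ for the $k$-fold iterated logarithm. We prove that almost every net of depth $L\ge2$ satisfies

$$\lim_{n\to\infty}\rho_n^{1/(2n)}\,\log_{L-1}n=\frac{e^\gamma}{8}\,|I|\,\sum_{j=1}^{D_1}|\omega_{j1}^1|, \tag{2}$$

where $\gamma$ is Euler's constant. In particular,

$$\log(1/\rho_n)\sim 2n\log_Ln. \tag{3}$$

Thus the depth is the number of logarithms in the rate. The constant in (2) forgets the thresholds and all layers beyond the first. For nets with several inputs, these constants determine the weight matrix of the first layer, up to the order and signs of its rows. We also prove that $\log(1/\rho_n)\ge cn\log_Ln$ for every net of depth $L$, with no generic hypothesis.

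Here is a heuristic outline of the proof. The poles $t_\nu$ of the first layer lie on vertical arithmetic progressions, with total density $W/2\pi$, where $W=\sum_j|\omega^1_{j1}|$. Near $t_\nu$, the net resembles a net of depth $L-1$ near infinity. Put $\Lambda=\log_{L-1}n$. By induction, an approximant that spends $n_\nu$ of its poles near $t_\nu$ can achieve a local error of about $e^{-2\Lambda n_\nu}$.

The approximant must share its poles $\zeta_1,\dots,\zeta_n$ among the $t_\nu$. Set $v(t)=\sum_i\log|1-\zeta_i/t|$. An error near $t_\nu$ is felt on $I$ with a weight proportional to $e^{2v(t_\nu)}$, so the errors balance when

$$\Lambda n_\nu=v(t_\nu). \tag{4}$$

As $\Lambda\to\infty$, this becomes a Robin boundary condition for $v$ on the imaginary axis, which can be solved explicitly. The geometric mean of the $|\zeta_i|$ comes out to be $2e^{-\gamma}\Lambda/W$. Dividing the capacity $|I|/4$ by this number gives (2).

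Three difficulties stand between this outline and a proof. First, the output has many singularities away from the $t_\nu$, and poles of different neurons may nearly collide. The Lemniscate Lemma of Section II shows that these cost only a small fraction of the degree. Second, the contributions of different $t_\nu$ are complex and might cancel. We exclude this in Section IV.B by working with singular values of Hankel forms. Third, cancellation may occur among the neurons of the last layer. We avoid it by discarding a null set of output coefficients. Nothing needs to be discarded when the last layer has one neuron, as in [F].

We turn to earlier work. Vlačić and Bölcskei [VB] removed the generic hypotheses from Fefferman's uniqueness problem, and Grohs and Trödler [GT] studied its infinitesimal version and stable sampling. Neural nets are compared with rational functions and rational nets in [T], [BNT] and [TT]. Those papers bound sizes and degrees, but do not determine the asymptotics of $\rho_n$ for a deep net.

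In approximation theory, $\lim\rho_n^{1/n}$ is known for multivalued functions whose singular set has capacity zero [GR]. For single-valued functions such as $\Phi$, the general theory gives only Walsh's result that the limit is zero; see [BSY]. There are finer upper estimates for meromorphic functions [Fr] and for functions with finitely many essential singularities [E]. For $\Phi=\sigma$ on $[-1,1]$, Braess's theorem on the exponential function [B] gives $\rho_n^{1/(2n)}\sim e/(8n)$. None of these finer results covers a generic net of depth two, which already has infinitely many essential singularities.

We borrow several ideas. Localizing at a pole of one layer to study the next, and counting near collisions of progressions, come from [F]. The use of Hankel singular values and their products goes back to [AAK] and Parfenov [Pa]. Pushnitski and Yafaev [PY] proved a localization principle for singular values that decay like a power. In that regime separate singularities contribute independently, whereas here they interact through (4). The continuum limit of (4) is the familiar homogenized boundary condition for a cage of thin wires; see [CHT].

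Formula (2) is an asymptotic statement, not a practical test for depth. We do not know what replaces it when the Diophantine condition below fails, or whether the null set of output coefficients is really needed.

## I. Statement of the Main Results.

### A. Definitions.

A *net of depth* $L$ is given by positive integers $D_0=1,D_1,\dots,D_L$, real weights $\omega_{jk}^\ell$ and real thresholds $\theta_j^\ell$. Its *neurons* are the functions $x_j^\ell$ defined in the Introduction. For $\xi\in\mathbb R^{D_L}$, its *output* is $\Phi=\sum_j\xi_jx_j^L$.

The function $\sigma(x)=1-2/(1+e^x)$ has poles at the odd multiples of $\pi i$, each with residue 2. A complex input is *regular* if the recursion never evaluates $\sigma$ at a pole. For every net, the non-regular points form a closed countable set that misses $\mathbb R$ [F, Lemma III.B.10].

Fix a compact interval $I$ of length $|I|>0$, and set

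$$\rho_n=\inf_r\ \sup_I|\Phi-r|, \tag{1}$$

where $r$ runs over quotients of real polynomials of degree at most $n$.

(2) **Definition.** *A net is Diophantine if all its weights are non-zero, and there are $\varepsilon>0$ and $\tau\ge1$ such that*

$$\operatorname{dist}\big(m\,\omega_{jk}^\ell/\omega_{j'k}^\ell,\ \mathbb Z\big)\ge\varepsilon m^{-\tau}$$

*for all $\ell<L$, all $k$, all $j\ne j'$ and all integers $m\ge1$.*

Almost every choice of weights is Diophantine. There is no condition on the thresholds.

We write $\exp_k$ for the $k$-fold iterated exponential; $\exp_0$ and $\log_0$ are the identity. The letters $C,c$ denote positive constants that may depend on the net. Numbering starts afresh in each lettered section.

### B. The Main Theorems.

(1) **Depth Theorem.** *Take a Diophantine net of depth $L\ge2$. Then for almost every $\xi\in\mathbb R^{D_L}$,*

$$\lim_{n\to\infty}\rho_n^{1/(2n)}\,\log_{L-1}n=\frac{e^\gamma}{8}\,|I|\,\sum_{j=1}^{D_1}|\omega_{j1}^1|.$$

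When $D_L=1$, the conclusion follows for every $\xi\neq0$ by scaling.

(2) **Theorem.** *For every net of depth $L\ge1$, every $\xi$ and every $I$, there is $c>0$ such that $\rho_n\le\exp(-cn\log_Ln)$ for large $n$.*

(3) **Corollary.** *Consider nets with $D_0\ge2$ inputs and depth $L\ge2$, and let $\omega_j^1\in\mathbb R^{D_0}$ be the rows of the first weight matrix. For almost every choice of the parameters, the following holds. The asymptotics of $\rho_n^{1/n}$ for the functions $t\mapsto\Phi(ty)$ on $[0,1]$, given for almost every $y\in\mathbb R^{D_0}$, determine $L$ and $D_1$, and determine the $\omega_j^1$ up to order and sign.*

PROOF. By Fubini's theorem, (1) applies for almost every $y$, with first-layer weights $\omega_j^1\cdot y$. Only one value of $L$ makes the limit finite and non-zero. The limit then gives the continuous function $\sum_j|\omega_j^1\cdot y|$. If no two rows are parallel, its gradient jumps by $\pm2\omega_j^1$ across $D_1$ distinct hyperplanes.

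By scaling, we assume from now on that $\xi$ lies in the cube $[-1,1]^{D_L}$.

### C. Hankel Forms.

Let $B$ be a compact bilinear form on a Hilbert space, with singular values $s_0(B)\ge s_1(B)\ge\cdots$. Let $N(B,A)$ be the number of singular values greater than $e^{-A}$. We use the following standard descriptions.

(1) $N(B,A)$ is the least rank of a form $B'$ with $\|B-B'\|\le e^{-A}$. It is the least codimension of a closed subspace on which $\|B(p,\cdot)\|\le e^{-A}\|p\|$. It is also the largest dimension of a subspace on which $\|B(p,\cdot)\|>e^{-A}\|p\|$ for $p\ne0$.

Let $U$ be a disc on the Riemann sphere, bounded by a circle in $\mathbb C$. Its Hardy space $H^2(U)$ has norm $\|p\|^2=\frac1{2\pi}\int_{\partial U}|p|^2|dw|$. We require $p(\infty)=0$ if $\infty\in U$. For $F$ continuous on a contour $\Gamma$ that lies in $U$ or equals $\partial U$, define

$$B[F,\Gamma,U](p,p')=\frac1{2\pi i}\int_\Gamma Fpp'\,dw,\qquad p,p'\in H^2(U). \tag{2}$$

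This form is compact and symmetric. Its singular values are invariant under Möbius maps $\psi$, since $p\mapsto(p\circ\psi)\sqrt{\psi'}$ is unitary.

(3) **Theorem** (Adamjan, Arov and Krein [AAK]; see [Pe, Chapter 4]). *If $f$ is continuous on $\partial U$, then $s_k(B[f,\partial U,U])$ is the distance in $L^\infty(\partial U)$ from $f$ to the functions meromorphic in $U$, bounded near $\partial U$, and having at most $k$ poles. The distance is attained by exactly one function.*

If $\Gamma\subset U$ and $U$ is bounded, then $B=B[F,\Gamma,U]$ equals $B[f,\partial U,U]$, with $f$ the Cauchy transform of $F|_\Gamma$. Hence (3) has the following consequence.

(4) There is a polynomial $q$ of degree at most $N(B,A)$, with zeros in $U$, such that $|B(p,p')|\le e^{-A}\|p\|\,\|p'\|$ whenever $q$ divides $p$.

Now let $t_0$ be the midpoint of $I$, and set

$$\kappa_0=\frac{|I|}4,\qquad J(w)=t_0+w+\frac{\kappa_0^2}{w},\qquad B_\kappa=B\big[\Phi\circ J,\{|w|=\kappa\},\{|w|>\kappa\}\big]. \tag{5}$$

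The map $J$ takes $\{|w|>\kappa_0\}$ conformally onto the complement of $I$. We consider only $\kappa\ge\kappa_0$ so close to $\kappa_0$ that $J(w)$ is regular for $\kappa_0\le|w|\le\kappa$.

(6) **Lemma.** *For $\kappa>\kappa_0$ we have $s_n(B_{\kappa_0})\le\rho_n\le C_\kappa\, s_n(B_\kappa)$.*

PROOF. If $r$ has degree at most $n$ and is bounded on $I$, then $r\circ J$ has at most $n$ poles in $|w|>\kappa_0$. So (3) gives the first inequality.

For the second, transfer the extremal function for $B_\kappa$ to the exterior of the ellipse $J(\{|w|=\kappa\})$. Write it as $r+h$, where $r$ is rational of degree at most $n$ with poles outside the ellipse, and $h$ is bounded and analytic there with $h(\infty)=0$. By uniqueness, $r$ is real. For $t\in I$, integration over the ellipse gives

$$\Phi(t)-r(t)=\frac1{2\pi i}\oint\frac{(\Phi-r-h)(\zeta)}{\zeta-t}\,d\zeta=O\big(s_n(B_\kappa)\big).$$

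## II. The Size of a Net off a Lemniscate.

### A. Preliminaries.

Call a polynomial *admissible* if it is monic and non-constant, with zeros in $|z|\le4$. We need two classical facts; see [L] for the function theory.

(1) Let $q$ be admissible of degree $k$, and let $0<\varepsilon\le1$. By Cartan's lemma, $\{|q|\le\varepsilon^k\}$ is covered by discs whose radii sum to at most $6\varepsilon$. Its boundary meets each line at most $2k$ times, so it has length at most $Ck$ by Crofton's formula.

(2) Let $1<r'<r\le4$ and $T\ge1$. Suppose $P$ is analytic with $|P|\le e^T$ in $|z|<r$, and $|P|\ge e^{-T}$ at some point of $|z|\le1$. Then $|P|\ge e^{-CT}|q|$ in $|z|\le r'$, for an admissible $q$ of degree at most $CT$. Here $C$ depends on $r,r'$.

To get (2), count the zeros in an intermediate disc by Jensen's formula, divide by their Blaschke product, and apply Harnack's inequality.

Fix real weights and thresholds for $m\ge0$ layers. As inputs we now allow finitely many functions $x_j^0(z)$, meromorphic in $|z|<4$. The recursion defines neurons $x_j^i(z)$ for $1\le i\le m$. Poles of the inputs count as non-regular points. For large $\lambda$, put

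$$M_0=e^\lambda,\quad M_{i+1}=\exp(M_i^2),\qquad\text{so that}\quad \exp_{i+1}\lambda\le M_i\le\exp_{i+1}(3\lambda). \tag{3}$$

Indeed, $M_i^3\le\exp_{i+1}(3\lambda)$ by induction.

### B. The Lemniscate Lemma.

**Lemniscate Lemma.** *Let $T\ge1$ and $\lambda\ge C_0T$, where $C_0$ is a large constant. Assume the following.*

(1) *There is an admissible $q_0$ of degree at most $T$ with $|q_0x_j^0|\le e^T$ in $|z|<3$, for all $j$.*

(2) *There is a set $E$ of regular points in the unit disc, of area at least 1, on which $|x_j^i|\le\exp(M_{i-1})$ for $1\le i\le m$.*

*Then there is an admissible $q$, of degree $k\le(T/\lambda)\log M_m$, with the following property.*

(3) *If $|z|<2$ and $|q(z)|\ge e^{-ck\lambda/T}$, then $z$ is regular and $|x_j^i(z)|\le M_i$ for $0\le i\le m$.*

*The constants do not depend on the input functions.*

PROOF. Fix radii $3=r_0>r_1>\dots>r_m\ge2$. We prove the assertion for the first $i$ layers, in the disc $|z|<r_i$, by induction on $i$. For $i=0$, take $q=q_0$ and $c=1/2$.

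Suppose $q$, $k$ and $c$ work for $i$. Put $M=M_i$, $\mu=c\lambda/T$ and $K=\{|q|\le e^{-k\mu}\}$. Then $k,\mu\le\log M$, and we may make $\mu$ as large as we please by increasing $C_0$. Let $s=\lceil M/k\rceil$, so that $M\le sk\le2M$. By (A.1), some circle $|z|=r$, with $r$ in the upper third of $(r_{i+1},r_i)$, misses $K$.

Write a neuron of layer $i+1$ as $\sigma(u)=1-2/h$, where $h=1+e^u$. On the closure of $\{|z|<r\}\setminus K$, the function $h$ is analytic and $|h|\le e^{CM}$. Let $P$ be the Cauchy integral of $q^sh$ over $|z|=r$. It is analytic in $|z|<r$, and bounded by $e^{CM}$ in $|z|<(r_i+r_{i+1})/2$.

Off $K$, the difference $q^sh-P$ is a Cauchy integral over $\partial K\cap\{|z|<r\}$. If $|z|<r$ and $|q(z)|\ge e^{-k\mu/2}$, then $z$ is at distance at least $e^{-k\mu}$ from that contour, because $|q'|\le k7^k$ in $|z|<3$. For such $z$, therefore,

$$|q^sh(z)-P(z)|\le Ck\,e^{-sk\mu}e^{CM}e^{k\mu}\le e^{-M\mu/2}. \tag{4}$$

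By (A.1), some point of $E$ has $|q|\ge20^{-k}$. At that point $|h|=2/|1-\sigma(u)|\ge e^{-M}$, so (4) gives $|P|\ge e^{-CM}$. Now (A.2) provides an admissible $q_h$ of degree at most $CM$, with $|P|\ge e^{-CM}|q_h|$ in $|z|<r_{i+1}$.

Let $\tilde q=q^s\prod_hq_h$, the product being over the neurons of layer $i+1$. Its degree is at most $CM\le(T/\lambda)\log M_{i+1}$.

Suppose $|z|<r_{i+1}$ and $|\tilde q(z)|\ge e^{-M\mu/8}$. Each of the factors $q^s$ and $q_h$ is at most $e^{CM}$ in modulus, so each is at least $e^{-M\mu/4}$. In particular $|q(z)|\ge e^{-k\mu/4}$, so both (4) and the inductive hypothesis apply. Since $|P(z)|\ge e^{-M\mu/3}$, we get $|h(z)|\ge e^{-M\mu/2}$. Hence

$$|\sigma(u(z))|\le1+2e^{M\mu/2}\le M_{i+1}.$$

This proves the assertion for $i+1$, with $c$ replaced by $c/(8C)$.

We will check hypothesis (1) by means of the following remark, which is (A.2) applied to $1+e^{u_j}$.

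(5) Let $x_j^0=\sigma(u_j)$, with $u_j$ analytic and $\operatorname{Re}u_j\le T'$ in $|z|<4$, where $T'\ge1$. If each $|x_j^0|$ is at most $e^{T'}$ at some point of the unit disc, then (1) holds with $T=CT'$.

### C. A Crude Bound for Singular Values.

Set $F=\sum_j\xi_jx_j^m$, with $|\xi_j|\le1$.

(1) **Lemma.** *Assume the hypotheses of the Lemniscate Lemma, and let $A\ge\exp_m(3\lambda)$. Let $\Omega$ be an open subset of the unit disc, bounded by finitely many circular arcs of regular points, with $\int_{\partial\Omega}|F|\,|dz|\le e^A$. Then*

$$N\big(B[F,\partial\Omega,\{|z|<2\}],A\big)\le CTA/\lambda.$$

PROOF. Take $q,k,c$ from the Lemniscate Lemma, and put $\mu=c\lambda/T$, $K=\{|q|\le e^{-k\mu}\}$ and $s=\lceil4A/(k\mu)\rceil$. Since $\log M_m\le A$, we have $sk\le CTA/\lambda$.

Suppose $p$ vanishes at the zeros of $q^s$ in $|z|<2$, with multiplicity. This imposes at most $sk$ conditions. On the unit disc, a Blaschke factor for $|z|<2$ with zero $\alpha$ has modulus at most $|z-\alpha|$, while $|z-\alpha|\ge1$ if $|\alpha|\ge2$. Hence $|p|\le C|q|^s\|p\|$ there.

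By Cauchy's theorem we may replace $\partial\Omega$ by $\partial(\Omega\cap K)$. The form at $(p,p')$ is then bounded by

$$Ce^{-4A}(e^A+CkM_m)\|p\|\,\|p'\|\le e^{-A}\|p\|\,\|p'\|.$$

Now apply (I.C.1).

(2) **Corollary.** *Suppose the inputs are fixed meromorphic functions in a disc $U$ on the sphere, and the non-regular points are countable. Let $\Omega$ be a disc or annulus with closure in $U$, bounded by circles of regular points. Then $N(B[F,\partial\Omega,U],A)=O(A/\log_mA)$ as $A\to\infty$.*

PROOF. We may assume $U$ is bounded. Cover $\overline\Omega$ by finitely many discs whose boundaries are regular and whose fivefold dilates lie in $U$. Cut $\Omega$ into pieces along these circles. In each disc, after rescaling, (B.1) holds for some fixed $T$, and (B.2) holds for all large $\lambda$. Apply (1) to each piece, with $\lambda=\frac13\log_mA$ and with $2A$ in place of $A$, and add the results.

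PROOF OF THEOREM I.B.2. Apply (2) with $m=L$, the input $J(w)$, $U=\{|w|>\kappa\}$ and $\Omega=\{|w|>\kappa'\}$, where $\kappa'$ is slightly larger than $\kappa>\kappa_0$. We get $N(B_\kappa,A)=O(A/\log_LA)$. Hence $s_n(B_\kappa)\le\exp(-cn\log_Ln)$, and Lemma I.C.6 finishes the proof.

## III. The Poles of the First Layer.

### A. Ends of a Net.

From now on, fix a Diophantine net. We need a class of functions that is preserved when we localize at a pole.

(1) **Definition.** *Let $1\le\ell\le L$, and let $a$ exceed a large constant. Let $(\omega_j)$ be a column of the weight matrix of layer $L-\ell+1$. Let $g_j$ be analytic, with $|g_j|\le a^{2/3}$, in $|w|>a^{2/3}$. Put*

$$u_j(w)=\omega_jw+g_j(w),\qquad x_j^1=\sigma(u_j).$$

*Feed the $x_j^1$ into the last $\ell-1$ layers of the net, and call the resulting neurons $x_j^2,\dots,x_j^\ell$. This system is an end of depth $\ell$ and scale $a$. Its output is $F=\sum_j\xi_jx_j^\ell$, and we write $W=\sum_j|\omega_j|$.*

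All constants below are uniform over the ends of our net. For $|w|\ge a/4$, the Schwarz lemma and Cauchy's estimate give

$$|g_j(w)-g_j(\infty)|\le2a^{4/3}/|w|,\qquad|g_j'(w)|\le Ca^{-1/3}.$$

Let $s=(2m+1)\pi/\omega_j$, with $m\in\mathbb Z$ and $|s|\ge a$. By Rouché's theorem, the equation $u_j(w)=(2m+1)\pi i$ has exactly one solution in $|w|>a/2$. It satisfies

$$w=is+O(a^{2/3}),\qquad w=is-g_j(\infty)/\omega_j+O(a^{4/3}/|w|). \tag{2}$$

We call it a *first pole*, of *height* $s$. It is a simple pole of $x_j^1$, with residue $2/u_j'(w)$. Poles of different neurons are counted separately. The first poles include all poles of the $x_j^1$ in $|w|\ge5a/4$. Since $u_j'$ is close to $\omega_j$,

$$|x_j^1(w)|\le C+\frac{C}{\operatorname{dist}(w,\text{ poles of }x_j^1)},\qquad|w|\ge3a/2. \tag{3}$$

If $|\operatorname{Re}w|\ge a^{3/4}$, then each $x_j^1(w)$ is close to $1$ or $-1$. The later weights and thresholds are real, so every later neuron is close to a point of $[-1,1]$. Thus:

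(4) Points with $|\operatorname{Re}w|\ge a^{3/4}$ are regular, and there all neurons are bounded by 2.

Together with (II.B.5), this yields the following.

(5) Take a disc of radius between $a/10$ and $a/8$, whose center $w_0$ has $|w_0|\ge3a/2$ and $|\operatorname{Re}w_0|\le a$. After we rescale it to the unit disc, the Lemniscate Lemma applies with inputs $x_j^1$, $m=\ell-1$, $T=Ca$, and any $\lambda\ge C_0T$.

### B. Solving the Balance Equation.

Define

$$\varphi(s)=\int_0^\infty\frac{y\,e^{-y}}{\pi(s^2+y^2)}\,dy,\qquad V(\zeta)=\int_{-\infty}^\infty\log\Big|1-\frac{is}\zeta\Big|\,\varphi(s)\,ds. \tag{1}$$

The function $\varphi$ is a probability density, known as a Linnik density. It is even and decreasing in $|s|$, and $c/(1+s^2)\le\varphi(s)\le s^{-2}$. The Poisson formula gives

$$V(\zeta)=V(-\zeta)=\int_0^\infty\log|1+y/\zeta|\,e^{-y}dy,\qquad\operatorname{Re}\zeta\ge0.$$

For $\zeta=is$, an integration by parts gives the identity for which $\varphi$ was chosen:

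$$V(is)=\pi\varphi(s). \tag{2}$$

The same formula, with Jensen's inequality and $\int_0^\infty e^{-y}\log y\,dy=-\gamma$, gives

$$0\le V(\zeta)\le\log(1+1/|\zeta|),\qquad|\nabla V(\zeta)|\le1/|\zeta|, \tag{3}$$

$$V(\zeta)=-\log|\zeta|-\gamma+O\big(|\zeta|\log(1/|\zeta|)\big)\quad\text{as }\zeta\to0. \tag{4}$$

Let $\Lambda$ be large, let $n\ge e^\Lambda$, and take an end of scale $a\le2\log\Lambda$. Let $1/a\le\kappa\le a$. Put

$$Y=\frac{2\Lambda}W,\qquad v(w)=nV(w/Y),\qquad\eta=n\Lambda^{-3/4},\qquad A=2n\log\frac{Y}{e^\gamma\kappa}. \tag{5}$$

By (4),

$$|v-A/2|\le\eta\quad\text{on }|w|=\kappa. \tag{6}$$

(7) **Lemma.** *To each first pole of height $s$, with $3a\le|s|\le\Lambda^3$, attach $\lceil v(is)/\Lambda\rceil$ points within distance 1 of that pole. Let $\zeta_i$ be all these points, and put $Q(w)=\prod_i(1-\zeta_i/w)$. Then the following hold.*

(8) *There are $n+O(\eta)$ points. For any $R>0$, only $O(nY/R+\eta)$ of them belong to heights $|s|\ge R$.*

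(9) *$|Q|\le e^{v+\eta}$ in $|w|\ge\kappa$.*

(10) *$|Q|\ge e^{v-\eta}$ at points of $|w|\ge\kappa$ whose distance from every $\zeta_i$ is at least $1/\Lambda$.*

PROOF. Let $\mu_0$ be the measure on $\mathbb R$ that counts the points by height, and let $d\mu_1=(n/Y)\varphi(s/Y)\,ds$. By (2),

$$\frac{v(is)}\Lambda=\frac{|\omega_j|}W\cdot\frac{2\pi}{|\omega_j|}\cdot\frac nY\,\varphi(s/Y).$$

The heights belonging to $x_j^1$ have spacing $2\pi/|\omega_j|$. So, apart from rounding and truncation, $\mu_0$ is a convex combination of Riemann sums for $\mu_1$. Rounding adds mass $O(\Lambda^3)$.

Put $\Delta=Cna(\log\Lambda)/\Lambda$. The monotonicity of $\varphi$ and the bounds above show that $\mu_0$ and $\mu_1$ differ by at most $\Delta$ on every interval. They also show that each measure gives mass at most $\Delta$ to intervals of length $a$. Since $\Delta\log\Lambda=o(\eta)$, we obtain (8).

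For $|w|\ge\Lambda^4$, both $\log|Q|$ and $v$ are $O(n/\Lambda)$. So let $\kappa\le|w|\le\Lambda^4$, and put $G(s)=\log(a+|w-is|)$. On $|s|\le\Lambda^3$, this function is $O(\log\Lambda)$ and has at most two monotone pieces. The rest of the line contributes $O(n\Lambda^{-2}\log\Lambda)$ to $\int G\,d\mu_1$. Integrating by parts, we get

$$\int G\,d\mu_0=\int G\,d\mu_1+O(\Delta\log\Lambda).$$

Since $\varphi$ is even and decreasing in $|s|$, rearrangement gives

$$0\le\int\big(G(s)-\log|w-is|\big)\,d\mu_1\le\int\log(1+a/|s|)\,d\mu_1=O(\Delta\log\Lambda).$$

Also $\int\log|w-is|\,d\mu_1=v(w)+n\log|w|$. Hence

$$\int\big(G-\log|w|\big)\,d\mu_0=v(w)+O(\Delta\log\Lambda).$$

A point $\zeta_i$ attached to height $s$ has $|\zeta_i-is|\le a$, so $\log|w-\zeta_i|\le G(s)$. This proves (9).

Under the hypothesis of (10), the difference $G(s)-\log|w-\zeta_i|$ is $O(\log\Lambda)$ if $|w-is|\le2a$, and $O(a/|w-is|)$ otherwise. Summing over intervals of heights of length $a$ gives a total of $O(\Delta\log\Lambda)$. This proves (10).

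## IV. Proof of the Depth Theorem.

### A. Setting up the Induction.

A *contour* for an end of scale $a$ will mean a circle $\Gamma=\{|w|=b\}$ of regular points, with $2a\le b\le4a$. We study the form

$$B=B[F,\Gamma,\{|w|>\kappa\}]\quad\text{on}\quad H=H^2(\{|w|>\kappa\}). \tag{1}$$

A set of vectors $\xi$, depending on a large parameter $A$, is *negligible* if its measure is $O(A^{-K})$ for every $K$, uniformly in all other data. We prove the following statement by induction on $\ell$.

(2) **Proposition.** *Let $A$ be large, and put $\lambda=\log_\ell A$. Take an end of depth $\ell$ and scale $a\le\lambda$, a contour on which $|x_j^\ell|\le\exp\sqrt A$, and $\kappa\in[a/2,a]$. Then, for $\xi$ outside a negligible set,*

$$N(B,A)=\frac A{2\lambda}\big(1+O(\lambda^{-1/3})\big).$$

PROOF FOR $\ell=1$. List the first poles outside $\Gamma$ as $w_1,w_2,\dots$, in order of increasing modulus. Then $|w_i|\ge\max(2\kappa,ci)$. By (III.A.3), $F$ is bounded on a sequence of circles tending to infinity. So the residue theorem gives

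$$B(p,p')=\sum_id_i\,p(w_i)p'(w_i),\qquad|d_i|\le C.$$

Put $S(k)=-\sum_{i<k}\log s_i(B)$. We bound $S(k)$ from both sides.

Let $\mathcal T:H\to\ell^2$ be evaluation at the $w_i$. We have $|p(w)|\le2\sqrt\kappa\,\|p\|/|w|$ for $|w|\ge2\kappa$. The Blaschke factor for $|w|>\kappa$ with zero $w_i$ has modulus at most $3\kappa/|w_i|$ in $|w|\ge|w_i|$. Restricting to functions that vanish at $w_1,\dots,w_k$, with multiplicity, we get $s_k(\mathcal T)\le(Ca)^{k+1}/k!$. The product of the first $k$ singular values is the norm of the $k$-th exterior power, so it is submultiplicative. Hence

$$S(k)\ge k^2\log k-Ck^2\log a. \tag{3}$$

Next let $B_1$ be the form for $\xi=(1,0,\dots,0)$, and write $u=u_1$. To a polynomial $P$ associate $p_P=\sqrt{u'}\,u^{-1}P(i/u)$. This function lies in $H$, with norm at most $C\max_{|z|\le1}|P|$. If $\bar P$ has the conjugate coefficients, then

$$B_1(p_P,p_{\bar P})=2\sum_my_m^2|P(y_m)|^2,\qquad y_m=\frac1{(2m+1)\pi},$$

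where the sum includes all $m\ge Ca$.

Let $\deg P\le k$, with $k\ge1$. Keep only the terms with $m_0\le m\le m_0+k$, where $m_0=k+\lceil Ca\rceil$. These nodes are at least $c/m_0^2$ apart, so for each of them

$$\prod_{m'\ne m}|y_m-y_{m'}|\ge(ck/m_0^2)^k\ge(Ca^2k)^{-k}.$$

Lagrange interpolation gives $\max_{|z|\le1}|P|\le(Ca^2k)^k\max_m|P(y_m)|$. It follows that

$$s_k(B_1)\ge\big(Ca^2(k+1)\big)^{-2k-4},\qquad k\ge0. \tag{4}$$

To pass from $B_1$ to $B$, choose orthonormal systems $(p_i)_{i<k}$ and $(p'_i)_{i<k}$ with $B_1(p_i,p'_{i'})=s_i(B_1)\delta_{ii'}$. The determinant of $\big(B(p_i,p'_{i'})\big)$ has modulus at most $e^{-S(k)}$. It is a polynomial of degree $k$ in $\xi_1$, with leading coefficient $\prod_{i<k}s_i(B_1)$.

For each $k\ge\sqrt A$, discard those $\xi$ for which $\xi_1$ lies within $e^{-k}$ of a root. The discarded set is negligible. For the remaining $\xi$, (3) and (4) give

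$$S(k)=k^2\log k+O(k^2\log a),\qquad k\ge\sqrt A.$$

Finally, $S$ is convex. So $-\log s_k(B)=S(k+1)-S(k)$ lies between the backward and forward difference quotients of $S$ at $k$, with step $\lfloor k/\sqrt\lambda\rfloor$. Hence

$$-\log s_k(B)=2k\log k+O(k\sqrt\lambda\log\lambda),\qquad2\sqrt A\le k\le A.$$

This implies (2) for $\ell=1$.

### B. The Inductive Step.

Let $2\le\ell\le L$, and assume Proposition A.2 for $\ell-1$. We prove a sharper statement for $\ell$. Put $\beta=1/(12\tau)$, with $\tau$ as in (I.A.2).

(1) **Lemma.** *Let $n$ be a large real number, and put $\Lambda=\log_{\ell-1}n$. Take an end of depth $\ell$ and scale $a\le2\log\Lambda$, a contour on which $|x_j^\ell|\le\exp(n^{2/3})$, and $\kappa\in[1/a,a]$. Put*

$$A=A(n)=2n\log\frac{2\Lambda}{e^\gamma\kappa W}.$$

*Then $N(B,A)=n\big(1+O(\Lambda^{-\beta})\big)$ for $\xi$ outside a negligible set.*

This implies Proposition A.2 for $\ell$. Indeed, let $A$ and $\lambda$ be as in that proposition. For $A/(4\lambda)\le n\le A$ we have $\log\Lambda=\lambda+o(1)$ and $A(n)=2n(\lambda+O(\log\lambda))$. So we may choose $n$ in this range with $A(n)=A$, and apply (1).

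The proof of (1) takes five steps. We use $Y$, $v$ and $\eta$ from (III.B.5). For $p\in H$, set

$$\|p\|_*=\sup_{|w|\ge3a/2}|wp(w)|\,e^{-v(w)}.$$

A form $\mathcal E$ on $H$ is called *small* if $|\mathcal E(p,p')|\le e^{-16\eta}\|p\|_*\|p'\|_*$.

*STEP* 1: *Safe circles.* Call a point of the annulus $3a/2\le|w|\le\Lambda^2$ *safe* if it is regular and

$$|x_j^i(w)|\le\exp_i(3\sqrt\Lambda),\qquad1\le i\le\ell. \tag{2}$$

At safe points, $|x_j^\ell|\le\exp(n^{1/3})$. By (III.A.4), unsafe points lie in the strip $|\operatorname{Re}w|<a^{3/4}$. Cover that part of the annulus by $O(\Lambda^2)$ discs as in (III.A.5), and apply the Lemniscate Lemma with $\lambda=\sqrt\Lambda$. By Cartan's lemma, the unsafe points are covered by discs whose radii sum to at most

$$Ca\Lambda^2\exp(-c\sqrt\Lambda/a)\le\Lambda^{-3}.$$

So circles in the annulus with a given center are safe, except for a set of radii of measure at most $2\Lambda^{-3}$. Fix a safe circle $|w|=R$, with $\Lambda^{1+2\beta}\le R\le2\Lambda^{1+2\beta}$.

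*STEP* 2: *Good and bad poles.* Put $\delta=\Lambda^{-1/3}$. A first pole $w$ is *good* if $\Lambda^{4/5}\le|w|\le R-1$ and no other first pole lies within distance $\delta$ of it. The remaining first poles with $b-1\le|w|\le R+1$ are *bad*.

Suppose two poles of $x_j^1$, with indices $m\ne m'$ and moduli at least $\Lambda^{4/5}$, both lie within $\delta$ of poles of another neuron $x_{j'}^1$. By (III.A.2), $(m-m')\omega_{j'}/\omega_j$ is within $O(\delta)$ of an integer. The Diophantine condition forces $|m-m'|\ge c\Lambda^{4\beta}$. Hence:

(3) There are $O(\Lambda^{4/5}+R\Lambda^{-4\beta})=O(\Lambda^{1-2\beta})$ bad poles.

Denote the good poles by $w_\nu$, their heights by $h_\nu$ and their residues by $\alpha_\nu$. Put

$$v_\nu=v(ih_\nu),\qquad n_\nu=\lceil v_\nu/\Lambda\rceil,\qquad r_\nu=2|\alpha_\nu|\delta^2.$$

Let $U_\nu$ and $U'_\nu$ be the discs about $w_\nu$ of radii $r_\nu$ and $r_\nu/2$. Let $\Gamma_\nu$ be a safe circle about $w_\nu$, with radius in $[r_\nu/8,r_\nu/4]$. From (III.B.2), (III.B.3) and the lower bound for $\varphi$, we have

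$$cn\Lambda^{-1/3}\le v_\nu\le n\log\Lambda,\qquad|v-v_\nu|\le\eta/2\ \text{ on }\overline U_\nu. \tag{4}$$

Let $\Omega$ be the region between $\Gamma$ and $|w|=R$ that lies outside all the $\Gamma_\nu$. As chains,

$$\Gamma=\{|w|=R\}-\partial\Omega-\sum_\nu\Gamma_\nu. \tag{5}$$

This splits $B$ into three parts. None of our choices so far depends on $\xi$.

*STEP* 3: *The outer circle and the region $\Omega$.* Let $p_k$ be the sum of the first $k$ terms of the expansion of $p$ at infinity. Since $v\le2nY/R$ on $|w|\geq R/2$, Cauchy's estimates give $|p-p_k|\le2^{1-k}e^{2nY/R}\|p\|_*$ on $|w|=R$. Take $k=\lceil C(nY/R+\eta)\rceil$. Then the outer circle contributes a small form plus a form of rank $O(n\Lambda^{-2\beta})$.

Next we cover $\overline\Omega$ by two kinds of discs, all with safe boundaries. About each bad pole, take a disc with radius in $[a/10,a/8]$. Cover the rest of $\overline\Omega$ by $O(\Lambda^5)$ discs centered in that remaining set, with radii in $[1/\Lambda,2/\Lambda]$. Order the discs, and assign each point of $\Omega$ to the first disc containing it. This cuts $\Omega$ into one piece for each disc. To each piece we apply Lemma II.C.1, after rescaling, at the level $A'=n\log^2\Lambda$. The required bound for $\int|F|\,|dz|$ holds because the pieces are bounded by arcs of $\Gamma$ and of safe circles.

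For a disc of the first kind, use (III.A.5) with $\lambda=\Lambda/3$. Then $\exp_{\ell-1}(3\lambda)=n\le A'$. The rank we obtain is $O(an\Lambda^{-1}\log^2\Lambda)$.

The center of a disc of the second kind is at distance at least $c\delta^2$ from all first poles. By (III.A.3), the $x_j^1$ are analytic and $O(\Lambda)$ on its fourfold dilate. So we may take the $x_j^2$ as inputs, with $m=\ell-2$. By (2) and (II.B.5), hypothesis (II.B.1) holds with $T=Ce^{3\sqrt\Lambda}$.

Take $\lambda=e^\Lambda/3$, so that $\exp_{\ell-2}(3\lambda)=n\le A'$. Hypothesis (II.B.2) holds on the safe points of the disc, since

$$\exp_{i+2}(3\sqrt\Lambda)\le\exp_{i+1}\lambda\le\exp(M_{i-1}).$$

The rank we obtain is $O(TA'/\lambda)=O(ne^{-\Lambda/2})$.

In both cases the remainder has norm at most $e^{-A'}$ on the Hardy space of the doubled disc. That disc lies in $|w|\ge3a/2$, where $v\le2n\log\Lambda$. So the remainder is small. Using (3), we conclude:

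(6) The first two terms of (5) contribute $O(\Lambda^5)$ small forms and a form of rank $O(n\Lambda^{-\beta})$.

*STEP* 4: *The good poles.* Suppose $w_\nu$ is a pole of $x_j^1$. By (III.A.3) and the maximum principle, the function $x_j^1-\alpha_\nu/(w-w_\nu)$ and the other neurons of the first layer are analytic and $O(1/\delta)$ in $|w-w_\nu|<\delta/2$.

So, in the variable $w'=\alpha_\nu/(w-w_\nu)$, layers $2,\dots,\ell$ form an end of depth $\ell-1$ and scale $a'=\delta^{-2}=\Lambda^{2/3}$. The circle $\Gamma_\nu$ becomes a contour for this end. The discs $U_\nu$ and $U'_\nu$ become $|w'|>a'/2$ and $|w'|>a'$.

Put $A^\pm=2v_\nu\pm20\eta$. By (4), $\log_{\ell-1}A^\pm=\Lambda+O(\log\Lambda)$. Let $B_\nu=-B[F,\Gamma_\nu,U_\nu]$. The inductive hypothesis gives

$$N\big(B[F,\Gamma_\nu,U'_\nu],A^+\big)\le n_\nu+d_\nu,\qquad N(B_\nu,A^-)\ge n_\nu-d_\nu, \tag{7}$$

where $d_\nu=C(n_\nu\Lambda^{-1/3}+\eta/\Lambda)$. There are $O(R)$ good poles. So (7) holds for all of them outside a negligible set of $\xi$, and $\sum d_\nu=O(n\Lambda^{-1/3})$ by (III.B.8). Fix $\xi$ outside that set.

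By (I.C.4), there is a polynomial $\tilde q_\nu$, with zeros in $U'_\nu$ and degree at most $n_\nu+d_\nu$, such that $\|B_\nu(p,\cdot)\|\le e^{-A^+}\|p\|$ for $p\in\tilde q_\nu H^2(U_\nu)$. Here we use that restriction from $U_\nu$ to $U'_\nu$ is a contraction. Adding zeros if necessary, we may assume the degree is at least $n_\nu$. Let $q_\nu$ be a divisor of degree exactly $n_\nu$.

Let $K_\nu$ be the orthogonal complement of $q_\nu H^2(U_\nu)$, so that $\dim K_\nu=n_\nu$. Let $\Pi_\nu$ be the projection onto $K_\nu$, and define $\tilde\Pi_\nu$ in the same way from $\tilde q_\nu$.

By symmetry, $B_\nu$ is within $2e^{-A^+}$ of $B_\nu(\tilde\Pi_\nu\cdot,\tilde\Pi_\nu\cdot)$. By (4), the difference is small as a form on $H$. Replacing $\tilde\Pi_\nu$ by $\Pi_\nu$ is a change of rank $O(d_\nu)$.

The second inequality in (7) now shows that all but $O(d_\nu)$ singular values of $B_\nu$ on $K_\nu$ exceed $e^{-A^-}/2$. Raising the others is a further change of rank $O(d_\nu)$. We obtain a form $C_\nu$ on $K_\nu$ with the following property.

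(8) All singular values of $C_\nu$ are at least $e^{-2v_\nu+15\eta}$.

Together with (6), this shows that $B$ differs by a form of rank $O(n\Lambda^{-\beta})$ from

$$B'(p,p')=\sum_\nu C_\nu(\Pi_\nu p,\Pi_\nu p')+\mathcal E(p,p'),\qquad|\mathcal E(p,p')|\le e^{-15\eta}\|p\|_*\|p'\|_*. \tag{9}$$

*STEP* 5: *Gluing.* Form the function $Q$ of Lemma III.B.7 as follows. To a good pole $w_\nu$ attach the zeros of $q_\nu$. To any other pole attach the required number of copies of the pole itself. Let $Q_0$ be the product of the factors of the latter kind, and let $n_0$ be their number. Put $n_1=\sum n_\nu$, the sum being over the good poles.

No pole carries more than $Cn(\log\Lambda)/\Lambda$ points. So (3) and (III.B.8) give

$$n_0=O(n\Lambda^{-\beta}),\qquad n_1=n+O(n\Lambda^{-\beta}).$$

The subspace $H_0=Q_0H$ has codimension $n_0$. Hence Lemma 1 will follow once we prove

$$N(B'|_{H_0},A)=n_1. \tag{10}$$

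Let $Z$ consist of the functions $Qr$, where $r$ is a rational function that vanishes at infinity and has denominator $\prod_\nu q_\nu$. Then $\dim Z=n_1$, and $H_0=Z\oplus QH$ by partial fractions. For $p\in Z$, put

$$\|p\|_Z^2=\sum_\nu e^{-2v_\nu}\|\Pi_\nu p\|^2.$$

We claim that

$$\|p\|_*\le e^{6\eta}\|p\|_Z,\qquad\|p\|\le e^{A/2+6\eta}\|p\|_Z,\qquad p\in Z. \tag{11}$$

Indeed, let $p=Qr$. Since $(p-\Pi_\nu p)/Q$ is analytic in $U_\nu$, we have, for $w$ outside all the $U_\nu$,

$$r(w)=\sum_\nu\frac1{2\pi i}\oint_{|\zeta-w_\nu|=3r_\nu/4}\frac{\Pi_\nu p(\zeta)}{Q(\zeta)(w-\zeta)}\,d\zeta.$$

These circles are at distance more than $1/\Lambda$ from the zeros of $Q$. So $|Q|\ge e^{v_\nu-2\eta}$ on them, by (III.B.10) and (4). Hence $|wr(w)|\le e^{3\eta}\|p\|_Z$ outside the $U_\nu$.

By (III.B.9), it follows that $|wp(w)|\le e^{v(w)+4\eta}\|p\|_Z$ for $|w|\ge\kappa$ outside the $U_\nu$. The maximum principle and (4) extend this bound into the $U_\nu$, with $5\eta$ in place of $4\eta$. Together with (III.B.6), this proves (11).

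In particular, $\|\cdot\|_Z$ is a norm. By counting dimensions, $p\mapsto(\Pi_\nu p)$ maps $Z$ onto $\bigoplus K_\nu$. From (8), (9) and (11) we obtain:

(12) For each non-zero $p\in Z$ there is a non-zero $p'\in Z$ with $|B'(p,p')|\ge e^{14\eta}\|p\|_Z\|p'\|_Z$.

By (11), the right-hand side exceeds $e^{-A}\|p\|\,\|p'\|$. Hence $N(B'|_{H_0},A)\ge n_1$.

For the reverse inequality, write $p\in H_0$ as $p_1+Qh$, with $p_1=Qr\in Z$ and $h\in H$. The function $r$ is analytic in $|w|\le\kappa$, so it is orthogonal to $h$ on $|w|=\kappa$. Thus $\|h\|$ is at most the $L^2$ norm of $p/Q$ on that circle. By (III.B.6), (III.B.9) and (III.B.10),

$$\|h\|\le e^{-A/2+2\eta}\|p\|,\qquad\|Qh\|_*\le e^{-A/2+4\eta}\|p\|. \tag{13}$$

Now suppose $B'(p,Z)=0$. This imposes at most $n_1$ conditions on $p$. Since $\Pi_\nu(Qh)=0$, we have $B'(p_1,z)=-\mathcal E(Qh,z)$ for all $z\in Z$. By (9), (11) and (12), $\|p_1\|_Z\le e^{-23\eta}\|Qh\|_*$. Hence $\|p\|_*\le2\|Qh\|_*$.

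For any $p'=p'_1+Qh'\in H_0$, estimate (13) now gives

$$|B'(p,p')|=|\mathcal E(p,Qh')|\le2e^{-15\eta}e^{-A+8\eta}\|p\|\,\|p'\|\le e^{-A}\|p\|\,\|p'\|.$$

Hence $N(B'|_{H_0},A)\le n_1$. This proves (10) and Lemma 1, and completes the induction.

### C. Returning to the Interval.

Let $L\ge2$, and fix $\kappa\ge\kappa_0$ as in (I.C.5). The function $F=\Phi\circ J$ is the output of an end of depth $L$, with

$$\omega_j=\omega_{j1}^1,\qquad g_j(w)=\omega_j(t_0+\kappa_0^2/w)+\theta_j^1,$$

and with a fixed, sufficiently large scale $a$. Since the non-regular points are countable, we may fix a contour $\Gamma$. By the Borel–Cantelli lemma, for almost every $\xi$, the conclusion of Lemma B.1 holds for all large integers $n$.

The forms $B$ and $B_\kappa$ differ by the form of a fixed annulus $\kappa'<|w|<b$, with $\kappa'$ slightly larger than $\kappa$. The neurons of the first layer are meromorphic near its closure, which is all that the proof of Corollary II.C.2 uses. That proof therefore applies with $m=L-1$. So $B-B_\kappa$ is within $e^{-2A(n)}$ of a form of rank

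$$O\big(A(n)/\log_{L-1}A(n)\big)=O(n\Lambda^{-1}\log\Lambda).$$

It follows that

$$s_k(B_\kappa)\le2e^{-A(n)}\ \text{ for }k\ge n+Cn\Lambda^{-\beta},\qquad s_k(B_\kappa)\ge\tfrac12e^{-A(n)}\ \text{ for }k\le n-Cn\Lambda^{-\beta}.$$

Given a large $k$, we can apply each inequality with an integer $n=k(1+O(\Lambda^{-\beta}))$. Then $A(n)=A(k)+O(k\Lambda^{-\beta}\log\Lambda)=A(k)+o(k)$. Therefore

$$\lim_{k\to\infty}s_k(B_\kappa)^{1/(2k)}\,\log_{L-1}k=\frac{e^\gamma\kappa W}2. \tag{1}$$

For almost every $\xi$, (1) holds simultaneously for $\kappa=\kappa_0$ and for a sequence of values of $\kappa$ decreasing to $\kappa_0$. Lemma I.C.6 gives

$$\lim_{n\to\infty}\rho_n^{1/(2n)}\,\log_{L-1}n=\frac{e^\gamma\kappa_0W}2=\frac{e^\gamma}8\,|I|\sum_j|\omega_{j1}^1|.$$

This proves the Depth Theorem.
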